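\documentclass{article}
\usepackage{amsmath,amsfonts}

\def\Rbb{{\mathbb R}}
\def\Hb{{\bf H}}
\def\xb{{\bf x}}
\def\yb{{\bf y}}
\def\pb{{\bf p}}
\def\sv{{\bf s}}
\def\tb{{\bf t}}
\def\zb{{\bf z}}
\def\xib{{\boldsymbol\xi}}
\def\M{{\cal M}}
\def\D{{\cal D}}
\def\G{{\cal G}}
\def\n{\noindent}
\def\done{\ $\sqcup\mkern-12mu\sqcap$\medskip}

\begin{document}

\title{On the shape of extremal functions in testing multivariate independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A family of extremal problems on the unit $m$-cube, indexed by the faces that carry zero boundary conditions, is considered. One of them gives the most favourable alternative for multivariate Spearman's rho. The Green function and the principal eigenfunction are shown to be log-concave in logarithmic coordinates if and only if the faces correspond to the dependent sets of a matroid. The same condition decides whether the Spearman-type extremal has convex level sets. For symmetric boundary conditions the sharp concavity exponent $1/m$ of this extremal is found, and all extremals of the $L_q$-norms, $1\le q<\infty$, are proved to be exchangeable. Examples, including one of symmetry breaking, are given.
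\end{abstract}

\section{Introduction}

The alternatives against which a nonparametric test is asymptotically optimal are usually found from a variational problem. Such a problem can seldom be solved in closed form, so it is useful to know the shape of its solutions in advance.

Let $m\geq2$, $M=\{1,\ldots,m\}$, and $I^m=[0,1]^m$. Denote by $\Hb^m$ the Hilbert space of functions
$$u(\xb)=\int_0^{x_1}\!\!\ldots\int_0^{x_m}\omega(\xib)\,d\xib,\quad \omega\in L_2(I^m),$$
with the norm $\|u\|=\|\omega\|_2$. Let $\M$ be a family of nonempty subsets of $M$ that is closed under taking supersets, and put
$$\Hb_\M=\{u\in\Hb^m:\ u(\xb)=0\ \mbox{whenever}\ \{j:x_j=1\}\in\M\}.$$
Nazarov and Stepanova \cite{ns1} found the Green function $\G$ of the boundary-value problem associated with each of these spaces. The choice $\M=\{U:|U|\geq m-1\}$ corresponds to testing independence against the copulas $\prod x_j+\theta u(\xb)$. In this case they proved that the multivariate Spearman test is Pitman optimal exactly when $u$ is a positive multiple of
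\begin{equation}\label{op}
\prod_{j=1}^m x_j\Big(\prod_{j=1}^m(2-x_j)+\sum_{j=1}^m x_j-(m+1)\Big).
\end{equation}

Function (\ref{op}) solves the case $q=1$ of the problem
\begin{equation}\label{Lq}
\Lambda_q=\max\{\|u\|_q^2/\|u\|^2:\ u\in\Hb_\M,\ u\neq0\},\quad 1\le q\le\infty,
\end{equation}
where $\|\cdot\|_q$ is the norm in $L_q(I^m)$. The cases $q=2$ and $q=\infty$ play a similar role for the Bahadur efficiency of tests of Blum--Kiefer--Rosenblatt and Kolmogorov type (see \cite[Ch. 5]{nik}, \cite{nn}, \cite{ns2}). In the language of boundary-value problems, the extremal is the torsion function for $q=1$ and the principal eigenfunction for $q=2$.

For the Dirichlet Laplacian in a convex domain the shape of these two functions is well known. The torsion function has a concave square root (Makar-Limanov \cite{ml}, in the plane), and the principal eigenfunction is log-concave (Brascamp and Lieb \cite{bl}). In problem (\ref{Lq}) the domain is always the cube, and it is the boundary conditions that vary. This leads to the question studied here: {\it which boundary conditions $\M$ play the role of convex domains?} We have not met this question in the literature.

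The answer is that $\M$ must be the family of dependent sets of a matroid. For such $\M$ the Green function is jointly log-concave in the logarithms of its $2m$ arguments, and the extremals with $1\le q\le2$ inherit this property. For every other $\M$ and every $q<\infty$, each extremal has a nonconvex level set, both in the usual and in the logarithmic coordinates.

The link between matroids and log-concave polynomials is due to Anari, Oveis Gharan and Vinzant \cite{aov} and to Br\"and\'en and Huh \cite{bh}, and we rely on a theorem from \cite{bh}. The closest result is that of Eur and Huh \cite{eh}, which readily gives one of our implications for $q=1$ (see Remark 1). The passage from a kernel to its eigenfunction follows the idea of \cite{bl}. Symmetry of extremals in one-dimensional embedding theorems is studied, for example, in \cite{mn}.

Section 2 collects the properties of the Green function and of the extremals that hold for all $\M$. Matroids enter in Section 3. The main result is Theorem 1 of Section 4.1. In Section 4.2 we prove an analogue of the Makar-Limanov theorem: the $m$th root of (\ref{op}) is concave, and the exponent is sharp. In Section 4.3 the log-concavity is used to prove symmetry of the extremals for all finite $q$.

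\section{Extremal problems}

\subsection{Green function}

Put $\D=2^M\setminus\M$. This family contains $\emptyset$ and is closed under taking subsets. By \cite[Lemma 3]{ns1} (see also \cite[Th. 1]{ns2}), the Green function, that is, the reproducing kernel of $\Hb_\M$, equals
\begin{equation}\label{G0}
\G(\xb,\xib)=\prod_{j\in M}\min(x_j,\xi_j)-\sum_{U\in\M}a_U\prod_{j\in U}x_j\xi_j\prod_{j\notin U}\min(x_j,\xi_j),
\end{equation}
where $\sum_{V\subset U,\,V\in\M}a_V=1$ for all $U\in\M$. For a finite measure $\mu\geq 0$ we write $G\mu(\xb)=\int\G(\xb,\xib)\,d\mu(\xib)$, and we define $Gf$ in the same way for an integrable function $f$. The minimum of $\|u\|$ on $\Hb_\M$ subject to $\int u\,d\mu=1$ is attained at a multiple of $G\mu$.

We need a form of (\ref{G0}) without cancellations. Let $B(x,\xi)=\min(x,\xi)(1-\max(x,\xi))$ and
$$h(\pb)=\sum_{U\in\D}\prod_{j\in U}p_j\prod_{j\notin U}(1-p_j),\quad \pb\in I^m.$$
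If each $j$ is included in a random set independently with probability $p_j$, then $h(\pb)$ is the probability that this set lies in $\D$. In particular, $h$ is nonincreasing in each variable. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

\bigskip
\n\textbf{Lemma 1.} \textsl{For all $\xb,\xib\in I^m$,}
\begin{equation}\label{G1}
\G(\xb,\xib)=h(\xb\vee\xib)\prod_{j\in M}\min(x_j,\xi_j)=\sum_{U\in\D}\prod_{j\in U}x_j\xi_j\prod_{j\notin U}B(x_j,\xi_j).
\end{equation}

\n\textbf{Proof.} Since $x\xi=\min(x,\xi)\max(x,\xi)$, the right-hand side of (\ref{G0}) is $\prod\min(x_j,\xi_j)$ times the value at $\pb=\xb\vee\xib$ of the polynomial $1-\sum_{U\in\M}a_U\prod_{j\in U}p_j$. At the indicator vector of a set $V$ this polynomial equals $0$ if $V\in\M$ and $1$ if $V\in\D$. So does $h$. Both polynomials are affine in each variable, hence they coincide. The second equality follows from the definition of $h$. \done

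Integrating (\ref{G1}) in $\xib$ we obtain the {\it Spearman-type extremal} $\Omega=G1$:
\begin{equation}\label{Om}
\Omega(\xb)=2^{-m}Q({\bf 1}-\xb)\prod_{j\in M}x_j,\qquad Q(\yb)=\sum_{U\in\D}\prod_{j\notin U}y_j.
\end{equation}
For $\M=\{U:|U|\geq m-1\}$ this is $2^{-m}$ times (\ref{op}). Next, $B(x,\xi)\geq x(1-x)\xi(1-\xi)$, and therefore
\begin{equation}\label{low}
\G(\xb,\xib)\geq 2^m\,\Omega(\xb)\prod_{j\in M}\xi_j(1-\xi_j).
\end{equation}
Thus $\G$ is positive when both of its arguments are in the open cube.

\subsection{Extremal functions}

The embedding of $\Hb^m$ into $C(I^m)$ is compact \cite[Prop. 1]{ns2}, so the maximum in (\ref{Lq}) is attained. Let $(\cdot,\cdot)$ be the scalar product in $\Hb^m$, and let $\langle u,f\rangle=\int uf\,d\xb$. The reproducing property gives $\langle u,f\rangle=(u,Gf)$ for $u\in\Hb_\M$. Hence, with $1/q+1/q'=1$,
\begin{equation}\label{dual}
\langle Gf,f\rangle=\|Gf\|^2=\max_{\|u\|\le1}\langle u,f\rangle^2\le\Lambda_q\|f\|_{q'}^2.
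\end{equation}
It also gives $\Lambda_\infty=\max_\xib\G(\xib,\xib)$, and the function $\G(\cdot,\xib)$ is an extremal for $q=\infty$ whenever $\xib$ is a point of this maximum.

\bigskip
\n\textbf{Lemma 2.} \textsl{Let $1\le q<\infty$, and let $u$ be an extremal in {\rm(\ref{Lq})} with $\|u\|_q=1$. After a change of sign, if necessary, $u$ is positive in the open cube and $G(u^{q-1})=\Lambda_qu$. If $q\le2$, such a function $u=u_q$ is unique, and it is the pointwise limit of positive multiples of the functions}
$$v_1=\Omega,\qquad v_{n+1}=G(v_n^{q-1}).$$

\n\textbf{Proof.} Put $f=|u|^{q-1}{\rm sign}\,u$, so that $\|f\|_{q'}=1$. By (\ref{dual}),
$$1=(u,Gf)\le\|u\|\,\|Gf\|\le\Lambda_q^{-1/2}\Lambda_q^{1/2}=1.$$
Therefore $Gf=\Lambda_qu$ and $\langle Gf,f\rangle=\Lambda_q$. If $f$ took both signs, positivity of $\G$ would give $\langle G|f|,|f|\rangle>\Lambda_q$, contrary to (\ref{dual}). So we may assume $f\geq0$, and then $u>0$ in the open cube.

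For $q=2$ the extremals are precisely the eigenfunctions of the compact nonnegative operator $G$ that belong to its largest eigenvalue $\Lambda_2$. They have constant sign, so no two are orthogonal, and $\Lambda_2$ is simple. Hence $\Lambda_2^{-n}G^n1\to\langle1,u\rangle u$ in $L_2$. Applying $G$ once more makes the convergence uniform.

For $q=1$ the function $u$ is a multiple of $\Omega=v_n$. For $1<q<2$ put $v=\Lambda_q^{1/(2-q)}u$, so that $v=G(v^{q-1})$. By (\ref{low}) and the boundedness of $v$, we have $\delta v\le v_1\le\delta^{-1}v$ for some $\delta>0$. By induction the same bounds hold for $v_{n+1}$ with $\delta^{(q-1)^n}$ in place of $\delta$. Thus $v_n\to v$, which also proves uniqueness. \done

\section{Matroidal boundary conditions}

We call $\M$ {\it matroidal} if $\D$ has the following property:

\medskip
${\bf(A)}$ if $U,V\in\D$ and $|U|<|V|$, then $U\cup\{j\}\in\D$ for some $j\in V\setminus U$.
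\medskip

\n This means that $\D$ and $\M$ consist, respectively, of the independent and the dependent sets of a matroid on $M$ (see \cite{ox}). The {\it symmetric} families
$$\M^{(r)}=\{U\subset M:|U|>r\},\quad 0\le r\le m,$$
are matroidal. For $r=m$, $m-1$, and $0$ their Green functions are the covariances of the Brownian sheet, the pinned Brownian sheet, and the Brownian pillow. The independence problem corresponds to $r=m-2$.

For $\sv\in[0,\infty)^m$ we write $e^{-\sv}=(e^{-s_1},\ldots,e^{-s_m})$.

\bigskip
\n\textbf{Lemma 3.} \textsl{If $\M$ is matroidal, then $h(e^{-\sv})$ is a log-concave function of $\sv$. If $\M$ is not matroidal, then there are a set $W\subset M$ and distinct elements $a,b,c\in M\setminus W$ such that}
\begin{equation}\label{bad}
W\cup\{a\},\ W\cup\{b,c\}\in\D,\qquad W\cup\{a,b\},\ W\cup\{a,c\}\in\M.
\end{equation}

\n\textbf{Proof.} We use the following result \cite[Ths. 2.30 and 3.10]{bh}. Let $J$ be a nonempty set of vectors $\alpha=(\alpha_0,\ldots,\alpha_m)$ of nonnegative integers with a common sum, and let ${\bf e}_0,\ldots,{\bf e}_m$ be the unit vectors. Suppose that for any $\alpha,\beta\in J$ and any $i$ with $\alpha_i>\beta_i$ there is $j$ with $\alpha_j<\beta_j$ and $\alpha-{\bf e}_i+{\bf e}_j\in J$. Then the polynomial
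$$f_J({\bf w})=\sum_{\alpha\in J}\prod_{j=0}^m\frac{w_j^{\alpha_j}}{\alpha_j!}$$
is log-concave on the positive orthant.

Let $\M$ be matroidal. Put $Z(\alpha)=\{j\in M:\alpha_j=0\}$, and for $n\geq m$ let $J$ consist of all $\alpha$ with sum $n$ and $Z(\alpha)\in\D$. To check the exchange condition, take $\alpha,\beta\in J$ with $\alpha_i>\beta_i$. If $Z(\alpha-{\bf e}_i)\in\D$, any $j$ with $\alpha_j<\beta_j$ will do. Otherwise, writing $Z=Z(\alpha)$ and $Z'=Z(\beta)$, we have
$$\alpha_i=1,\qquad i\in Z',\qquad Z\cup\{i\}\notin\D.$$
Then $Z$ is not contained in $Z'$, so the set $(Z\cap Z')\cup\{i\}\in\D$ has at most $|Z|$ elements. By ${\bf(A)}$ it can be enlarged by elements of $Z$ to a member of $\D$ of size $|Z|$. That member has the form $(Z\cup\{i\})\setminus\{j\}$ with $j\in Z\setminus Z'$, and this $j$ is as required.

Now make $n$ independent draws from $\{0,1,\ldots,m\}$ with probabilities $w_j=s_j/n$, $j\in M$, and $w_0=1-\sum s_j/n$. The set of elements of $M$ that are never drawn lies in $\D$ with probability $n!f_J({\bf w})$, which is log-concave in $\sv$. It contains a given set $V$ with probability
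$$\Big(1-\frac1n\sum_{j\in V}s_j\Big)^n\to\prod_{j\in V}e^{-s_j},\quad n\to\infty.$$
By inclusion and exclusion, $n!f_J({\bf w})\to h(e^{-\sv})$. This proves the first statement.

Next, suppose that there is no configuration (\ref{bad}). We recall the standard derivation of ${\bf(A)}$ by induction on $|U\setminus V|$. The case $U\subset V$ is clear. Otherwise take $a\in U\setminus V$ and put $W=U\setminus\{a\}$. Two applications of the induction hypothesis give distinct $b,c\in V\setminus U$ with $W\cup\{b,c\}\in\D$. Since (\ref{bad}) fails, one of the sets $U\cup\{b\}$ and $U\cup\{c\}$ lies in $\D$. \done

\section{Shape of extremal functions}

\subsection{Convexity of level sets}

Recall that $f$ is {\it quasi-concave} if all the sets $\{f\geq c\}$ are convex. Every log-concave function is quasi-concave. We say that a function $f\geq0$ on a unit cube is {\it multiplicatively} log-concave, or quasi-concave, if $f(e^{-\sv})$ has the corresponding property as a function of $\sv$.

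\bigskip
\n\textbf{Theorem 1.} \textsl{Fix any $q\in[1,2]$. The following statements are equivalent:}

\smallskip
(i) \textsl{$\M$ is matroidal;}

(ii) \textsl{$\G(\xb,\xib)$ is multiplicatively log-concave on $I^{2m}$;}

(iii) \textsl{the variance $\G(\xb,\xb)$ is multiplicatively log-concave;}

(iv) \textsl{the extremal $u_q$ is multiplicatively log-concave;}

(v) \textsl{the Spearman-type extremal $\Omega$ is log-concave.}

\smallskip
\n\textsl{If $\M$ is not matroidal, then neither the variance nor any function $G\mu$ with $\mu((0,1)^m)>0$ is quasi-concave, in the usual or in the multiplicative sense.}

\bigskip
\n\textbf{Proof.} Assume (i) and put $L(\sv)=\log h(e^{-\sv})$. This function is concave by Lemma 3 and nondecreasing in each variable. Hence it stays concave when concave functions are substituted for its arguments. By (\ref{G1}),
$$\log\G(e^{-\sv},e^{-\tb})=L(\sv\wedge\tb)-\sum_{j\in M}\max(s_j,t_j),$$
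which proves (ii). Clearly, (ii) implies (iii).

Further,
$$Gf(e^{-\sv})=\int_{[0,\infty)^m}\G(e^{-\sv},e^{-\tb})f(e^{-\tb})\,e^{-t_1-\ldots-t_m}\,d\tb.$$
By Pr\'ekopa's theorem \cite{pr}, integrating a log-concave function in some of its variables gives a log-concave function. So, under (ii), the operator $G$ preserves multiplicative log-concavity. Raising to the power $q-1\geq0$ preserves it too. Therefore all the functions $v_n$ of Lemma 2 have this property, and (iv) follows.

To get (v), note that
$$Q(\yb)=h\Big(\frac1{1+y_1},\ldots,\frac1{1+y_m}\Big)\prod_{j\in M}(1+y_j).$$
By (\ref{Om}), the function
$$\log\Omega(\xb)=L\big(\log(2-x_1),\ldots,\log(2-x_m)\big)+\sum_{j\in M}\log\frac{x_j(2-x_j)}2$$
is a sum of concave functions.

It remains to prove the last assertion. It shows that each of (ii)--(v) implies (i), because $\Omega$ and $u_q$ are of the form $G\mu$. Take $W,a,b,c$ as in (\ref{bad}). Let $\psi(t)=1-t$ in the usual case and $\psi(t)=e^{-t}$ in the multiplicative case. For $\tau\in[0,\infty)^3$ and small $\varepsilon>0$ define a point $\xb^\varepsilon(\tau)$ by
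$$x_a=\psi(\varepsilon^2\tau_1),\quad x_b=\psi(\varepsilon\tau_2),\quad x_c=\psi(\varepsilon\tau_3),\quad x_j=1\ \ (j\in W),$$
with all other coordinates equal to $1/2$.

Since $B(1,\xi)=0$, only the sets $U\supset W$ contribute to the sum in (\ref{G1}) at this point. By (\ref{bad}), such a set meets $\{a,b,c\}$ in $\{b,c\}$, $\{a\}$, $\{b\}$, $\{c\}$, or $\emptyset$. We have
$$0\le\frac{B(x,\xi)}{1-x}\le1,\qquad \lim_{x\uparrow1}\frac{B(x,\xi)}{1-x}=\xi\,\mathbb I(\xi<1).$$
Thus the terms of the last three types are $O(\varepsilon^3)$, and dominated convergence gives
\begin{equation}\label{lim}
\varepsilon^{-2}G\mu(\xb^\varepsilon(\tau))\to C_1\tau_1+C_2\tau_2\tau_3,\quad\varepsilon\to0.
\end{equation}
Here $C_1,C_2>0$, owing to the terms $U=W\cup\{b,c\}$ and $U=W\cup\{a\}$ and to the assumption on $\mu$. As $B(x,x)=x(1-x)$, the variance has a limit of the same form.

A pointwise limit of quasi-concave functions is quasi-concave. But the limit in (\ref{lim}) equals $1$ at the points $(C_1^{-1},0,0)$ and $(0,C_2^{-1/2},C_2^{-1/2})$, and it equals $3/4$ at their midpoint. The theorem follows. \done

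\n\textbf{Remark 1.} For matroidal $\M$ the polynomial $Q$ enumerates the spanning sets of the dual matroid. Eur and Huh \cite[Th. 1.2 and Cor. 4.6]{eh} proved that $Q$ and its homogenization of degree $m$ are log-concave on the positive orthant. This gives another proof that (i) implies (v). It also shows that $Q^{1/m}$, and hence $\Omega^{1/(2m)}$, is concave.

\medskip
\n\textbf{Remark 2.} Logarithmic coordinates cannot be dispensed with in (ii) and (iii). For the pinned Brownian sheet on the square, the variance $x_1x_2(1-x_1x_2)$ is maximal at $(1,1/2)$ and at $(1/2,1)$, but not at $(3/4,3/4)$.

\subsection{Sharp concavity exponent}

For symmetric boundary conditions the exponent $1/(2m)$ of Remark 1 can be doubled. Let $\sigma_l$ be the elementary symmetric polynomials in $n\geq0$ variables, with $\sigma_0=1$ and $\sigma_l=0$ for $l<0$ and $l>n$. Put $Q_k=\sum_{l\geq k}\sigma_l$. The next lemma belongs to the circle of convexity results of Lin \cite{lin} and Fang and Ma \cite{fm}, and we do not claim it as new. We give a direct proof that combines a known property of hyperbolic polynomials (cf. \cite{bgls}) with an argument of Ball \cite{ball}.

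\bigskip
\n\textbf{Lemma 4.} \textsl{For every integer $k\le n+1$ the function $\phi_k=Q_k/Q_{k-1}$ is concave on $(0,\infty)^n$ and nondecreasing in each variable.}

\bigskip
\n\textbf{Proof.} A nonnegative concave function on the orthant is nondecreasing in each variable, so only concavity needs proof. For $k\le0$, $k=1$, and $k=n+1$ the function $\phi_k$ equals $1$, $1-\prod(1+y_j)^{-1}$, and $0$, respectively, and is concave. Let $1\le l=k-1\le n-1$. Since $\phi_k=1-\sigma_l/Q_l$, we must show that $1/\Phi$ is convex, where $\Phi=Q_l/\sigma_l$. Put
$$P(\zb,\eta)=\sum_{|S|=l}\prod_{j\in S}z_j\prod_{j\notin S}(\eta+z_j),\qquad g(\zb)=\frac{P(\zb,1)}{\sigma_l(\zb)}.$$
Taylor's formula with integral remainder for $t\mapsto\prod(1+ty_j)$ gives
\begin{equation}\label{Phi}
\Phi(\yb)=\int_0^1f(t,t\yb)\,dt,\qquad f(t,\zb)=l(1-t)^{l-1}g(\zb).
\end{equation}

First, we show that $g$ is log-concave. Call a polynomial {\it stable} if it does not vanish when all its variables lie in the open upper half-plane. By the Grace--Walsh--Szeg\H o theorem (see \cite[Sec. 2]{cosw}), each value that a symmetric polynomial, affine in every variable, takes on such points is also taken on such a point of the diagonal. For $z_1=\ldots=z_n=z$ we have $\sigma_l={n\choose l}z^l$ and $P={n\choose l}z^l(\eta+z)^{n-l}$. So $\sigma_l$ and $P$ are stable.

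Let $P_i=\partial_\eta^iP$, and suppose that $P_i$ is stable for some $i<n-l$. Its leading coefficient in $\eta$ is a positive multiple of $\sigma_l(\zb)$. Hence, for variables in the upper half-plane, $P_{i+1}/P_i$ is a nonempty sum of terms $(\eta-\eta_\nu)^{-1}$ with ${\rm Im}\,\eta_\nu\le0$. Thus $P_{i+1}$ is stable, and $R_i=P_i/P_{i+1}$ has positive imaginary part.

For positive vectors ${\bf v},{\bf w}$, the real rational function $t\mapsto R_i({\bf v}+t{\bf w})$ therefore maps the upper half-plane into itself. It has no poles in $[0,\infty)$, so it equals an affine function minus a sum $\sum c_\nu/(t+t_\nu)$ with $c_\nu,t_\nu>0$. Its second derivative at $t=0$ is then nonpositive. As $R_i$ is homogeneous of degree one, this derivative does not change when a multiple of ${\bf v}$ is added to ${\bf w}$. So it is nonpositive for all ${\bf w}$, and $R_i$ is concave on the positive orthant. It follows that $g=(n-l)!\prod_{i<n-l}R_i(\zb,1)$ is log-concave, and so is $f$.

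Now take two points $\yb_0,\yb_1$ with midpoint $\yb$, and put $\Phi_i=\Phi(\yb_i)$. For $0<\theta<1$ define $t_i=t_i(\theta)$ by $\int_0^{t_i}f(t,t\yb_i)\,dt=\theta\Phi_i$. Then $t_i'=\Phi_i/f_i$, where $f_i=f(t_i,t_i\yb_i)$. Set
$$a=\frac{t_1}{t_0+t_1},\qquad b=\frac{t_0}{t_0+t_1},\qquad t=\frac{2t_0t_1}{t_0+t_1}.$$
We have $(t,t\yb)=a(t_0,t_0\yb_0)+b(t_1,t_1\yb_1)$ and $t'=2(a^2t_0'+b^2t_1')$. Log-concavity of $f$ and the inequalities between the weighted arithmetic, geometric, and harmonic means give
$$f(t,t\yb)\,t'\geq2f_0^af_1^b\Big(a\,\frac{a\Phi_0}{f_0}+b\,\frac{b\Phi_1}{f_1}\Big)\geq2(a\Phi_0)^a(b\Phi_1)^b\geq\frac2{1/\Phi_0+1/\Phi_1}.$$
Integrating in $\theta$ and using (\ref{Phi}), we get $1/\Phi(\yb)\le(1/\Phi_0+1/\Phi_1)/2$. \done

\n\textbf{Theorem 2.} \textsl{If $\M=\M^{(r)}$, $0\le r\le m$, then $\Omega^{1/m}$ is concave on $I^m$. For no $\M$ is $\Omega^\gamma$ concave with $\gamma>1/m$. There exist $m$ and a matroidal family $\M$ for which $\Omega^{1/m}$ is not concave.}

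\bigskip
\n\textbf{Proof.} For $\M=\M^{(r)}$ we have $Q=Q_k$ with $k=m-r$. Put $\yb={\bf1}-\xb$. Repeated use of the identity $Q_k(y_1,\yb')=Q_k(\yb')+y_1Q_{k-1}(\yb')$ gives
$$\Omega(\xb)=2^{-m}\prod_{j=1}^m x_j\ell_j,\qquad \ell_j=y_j+\phi_{k-j+1}(y_{j+1},\ldots,y_m).$$
By Lemma 4, these $2m$ factors are positive and concave in the open cube.

Fix an interior point and a line through it, and let primes denote derivatives along this line. Orient the line so that $\Omega'\geq0$ at the point. Since $\Omega$ is symmetric, we may number the variables so that $y_j'>0$ for $j\le d$ and $y_j'\le0$ for $j>d$. Then $x_j'<0$ for $j\le d$, and $\ell_j'\le0$ for $j>d$ by the monotonicity in Lemma 4. So at most $m$ of the logarithmic derivatives $\kappa_1,\ldots,\kappa_{2m}$ of the factors are positive. Consequently
$$0\le(\log\Omega)'\le\sum_{\kappa_i>0}\kappa_i\le\Big(m\sum_i\kappa_i^2\Big)^{1/2},\qquad(\log\Omega)''\le-\sum_i\kappa_i^2.$$
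Thus $(\log\Omega)''+((\log\Omega)')^2/m\le0$, that is, $(\Omega^{1/m})''\le0$.

For any $\M$ we have $\Omega(t,\ldots,t)\sim Ct^m$ as $t\to0$, with $C>0$. This excludes $\gamma>1/m$.

For the last statement we use the example of Seymour and Welsh \cite{sw}. It is a matroid with two elements $i,j$ such that
\begin{equation}\label{corr}
b\,b_{ij}>b_ib_j.
\end{equation}
Here $b$ is the number of bases (maximal independent sets), and $b_i$, $b_j$, $b_{ij}$ count the bases containing the indicated elements. Let $\rho$ be the common size of the bases. Replace each element by $n$ copies. Let $\D$ consist of the sets obtained by choosing one copy of every element of an independent set. This family satisfies ${\bf(A)}$. Give the numbers $1$ and $2$ to a copy of $i$ and a copy of $j$.

Suppose that $\Omega^{1/m}$ is concave for every $n$. Put $x_3=\ldots=x_m=\varepsilon z$, divide by $\varepsilon^{(m-2)/m}$, and let $\varepsilon\to0$. We find that $(z^{m-2}\Psi)^{1/m}$ is concave in $(x_1,x_2,z)$, where $\Psi=x_1x_2\,Q(y_1,y_2,1,\ldots,1)$. Maximizing a jointly concave function in one variable preserves concavity, so
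$$2\Psi^{1/2}=\max_{z>0}\big\{m(z^{m-2}\Psi)^{1/m}-(m-2)z\big\}$$
is concave. As $n\to\infty$, the coefficients of $1$, $y_1$, $y_2$, $y_1y_2$ in $Q(y_1,y_2,1,\ldots,1)$ are asymptotic to $b_{ij}n^{\rho-2}$, $b_jn^{\rho-1}$, $b_in^{\rho-1}$, $bn^\rho$. Hence on the line $y_1=b_it/n$, $y_2=b_jt/n$, $t>0$,
$$n^{2-\rho}\Psi\to b_{ij}+2b_ib_jt+b\,b_ib_jt^2.$$
By (\ref{corr}), the square root of this limit is strictly convex, a contradiction. \done

\subsection{Symmetry}

For $q\le2$ the extremal is unique and therefore has all the symmetries of $\M$. For large $q$ this may fail (see Example 3). We show that symmetry under a transposition is never lost, whether or not $\M$ is matroidal.

\bigskip
\n\textbf{Theorem 3.} \textsl{Let $1\le q<\infty$, and let $u\geq0$ be any extremal in {\rm(\ref{Lq})}. Suppose that $\M$ is invariant under the transposition of $i$ and $j$. Then, for fixed $x_ix_j$ and fixed remaining coordinates, $u$ is an even function of $\log(x_i/x_j)$, nonincreasing in its absolute value. In particular, for $\M=\M^{(r)}$ every extremal is symmetric in all variables, and}
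\begin{equation}\label{diag}
u(\xb)\le u(t,\ldots,t),\qquad t=(x_1\cdots x_m)^{1/m}.
\end{equation}

\n\textbf{Proof.} Let $i=1$, $j=2$. In the open cube put
$$x_1=e^{-s-\alpha},\quad x_2=e^{-s+\alpha},\quad|\alpha|<s,\qquad dx_1dx_2=2e^{-2s}\,ds\,d\alpha.$$
A {\it fibre} is a curve on which only $\alpha$ varies.

First consider $\Omega$. We have $Q=C_0+C_1(y_1+y_2)+C_2y_1y_2$, where the coefficients depend on $y_3,\ldots,y_m$, and $C_1\geq0$, $C_2>0$. On a fibre $x_1x_2$ is constant, so $Q$ equals a constant minus $(C_1+C_2)(x_1+x_2)$. Since $x_1+x_2=2e^{-s}\cosh\alpha$, the function $\Omega$ is even and {\it strictly} decreasing in $|\alpha|$. This settles the case $q=1$.

For a measurable set $A$, let $A^*$ be obtained by replacing its section on every fibre with the interval of the same $\alpha$-length centred at $\alpha=0$. The sets $A$ and $A^*$ have equal Lebesgue measure. Put $T(A,A')=\int_A\int_{A'}\G\,d\xib\,d\xb$. We claim that
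\begin{equation}\label{st}
T(A,A')\le T(A^*,A'^*).
\end{equation}
Let $h_0\geq h_1\geq h_2\geq0$ be the values of $h$ at $(p_1,p_2)=(0,0)$, $(1,0)$, $(1,1)$, with the other arguments fixed. By symmetry,
$$h=(h_0-h_1)(1-p_1)(1-p_2)+(h_1-h_2)(1-p_1p_2)+h_2.$$
So, as a function of $x_1,x_2,\xi_1,\xi_2$, the kernel $\G$ is a nonnegative combination of the three two-dimensional Green functions with symmetric boundary conditions. By Theorem 1, on the product of two fibres with coordinates $\alpha,\beta$ each of them is log-concave. Each is also invariant under $(\alpha,\beta)\mapsto(-\alpha,-\beta)$.

Decomposing these functions into their level sets, we reduce (\ref{st}) to the inequality
$$|K\cap(E\times E')|\le|K\cap(E^*\times E'^*)|$$
for a bounded convex set $K=-K\subset\Rbb^2$ and bounded measurable sets $E,E'\subset\Rbb$. Up to a null set, $K$ is a countable intersection of strips centred at the origin. Hence the last inequality follows from the Brascamp--Lieb--Luttinger theorem \cite{bll}: the integral over $\Rbb^2$ of a finite product of nonnegative functions of linear forms does not decrease when each function is replaced by its symmetric decreasing rearrangement.

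Now let $q>1$ and $\|u\|_q=1$. Put $f=u^{q-1}$, $A_a=\{f>a\}$, and $f^*=\int_0^\infty\mathbb I_{A_a^*}\,da$. Then $\|f^*\|_{q'}=\|f\|_{q'}=1$. By Lemma 2, (\ref{st}), and (\ref{dual}),
$$\Lambda_q=\iint T(A_a,A_b)\,da\,db\le\iint T(A_a^*,A_b^*)\,da\,db=\langle Gf^*,f^*\rangle\le\Lambda_q.$$
So for almost every $a>0$ we have $T(A_a,A_b)=T(A_a^*,A_b^*)$ for almost all $b>0$. Let $b\downarrow0$ through such values. Since $f>0$, both $A_b$ and $A_b^*$ exhaust the open cube, and we obtain
$$\int_{A_a}\Omega\,d\xb=\int_{A_a^*}\Omega\,d\xb.$$
As $\Omega$ is strictly decreasing in $|\alpha|$, this forces $A_a=A_a^*$ up to a null set. Hence $f=f^*$ almost everywhere. By continuity, $f$ and $u$ are even and nonincreasing in $|\alpha|$ on every fibre.

To get (\ref{diag}) for an interior point off the diagonal, choose $x_i>t>x_j$ and move them towards each other, keeping their product fixed, until one of them equals $t$. This does not decrease $u$, and the diagonal is reached in at most $m-1$ steps. Boundary points are covered by continuity. \done

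\n\textbf{Remark 3.} Two questions are left open. We do not know whether the extremals with $2<q<\infty$ are multiplicatively log-concave for all matroidal $\M$. Nor do we have a description of all matroids for which $\Omega^{1/m}$ is concave.

\subsection{Examples}

\n\textbf{Example 1.} Consider testing independence with unknown margins, $\M=\M^{(m-2)}$. By Theorem 2, the $m$th root of the most favourable dependence function (\ref{op}) is concave, and no larger exponent is possible. By Theorem 1, the principal eigenfunction of the Blum--Kiefer--Rosenblatt covariance satisfies
$$u_2(\sqrt{x_1\xi_1},\ldots,\sqrt{x_m\xi_m})^2\geq u_2(\xb)\,u_2(\xib)$$
in every dimension. By Theorem 3, for each finite $q$ all extremal dependence functions are exchangeable and attain their maximum on the diagonal.

\medskip
\n\textbf{Example 2.} Suppose that the margins with indices in a set $V\subset M$ are known and the others are estimated. By \cite[Th. 2]{ns2}, the empirical independence process converges to the Gaussian field whose covariance is the Green function of
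$$\M_V=\{M\}\cup\{M\setminus\{j\}:j\notin V\}.$$
Property ${\bf(A)}$ can fail only for a pair of sets $M\setminus\{i,j\}$ and $M\setminus\{k\}$ with $k\in V$ and distinct $i,j,k$. It does fail exactly when $i,j\notin V$. Thus the statements of Theorem 1 hold if and only if either no margin is known or at most one is unknown. For instance, let $m=3$. If no margin or two margins are known, the level sets of $\Omega$ are convex. If exactly one is known, some of them are not. In all cases Theorem 3 shows that the extremals with $q<\infty$ are symmetric within $V$ and within $M\setminus V$.

\medskip
\n\textbf{Example 3.} Let $m=4$, and let $\D$ consist of the subsets of $\{1,2\}$ and the subsets of $\{3,4\}$. This family is invariant under the map $\pi\xb=(x_3,x_4,x_1,x_2)$, and $\M$ is not matroidal. The point $\xb\vee\pi\xb$ has the form $(p_1,p_2,p_1,p_2)$, so by (\ref{G1})
$$\G(\xb,\pi\xb)\le2p_1^2(1-p_1)\,p_2^2(1-p_2)\le\frac{32}{729}.$$
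On the other hand, the variance at $(1/2,1/2,1,1)$ shows that $\Lambda_\infty\geq1/16>32/729$. If $u\in\Hb_\M$ is $\pi$-invariant, then $2u(\xb)=(u,\G(\cdot,\xb)+\G(\cdot,\pi\xb))$, whence
$$\|u\|_q^2\le\|u\|_\infty^2\le\frac12\Big(\Lambda_\infty+\frac{32}{729}\Big)\|u\|^2.$$
Since $\Lambda_q\to\Lambda_\infty$ as $q\to\infty$, no extremal is $\pi$-invariant for large $q$, including $q=\infty$.

For matroidal $\M$ this cannot happen at $q=\infty$. Take a maximum point of the variance, and let $\xib$ be the coordinatewise geometric mean of its images under all symmetries of $\M$. By Theorem 1, $\xib$ is again a maximum point, so $\G(\cdot,\xib)$ is an extremal with all these symmetries.

\end{document}
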